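\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ball}{\operatorname{Ball}}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\score}{\operatorname{score}}
\newcommand{\dfc}{\operatorname{def}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\Halt}{\mathsf{Halt}}
\newcommand{\start}{\mathsf{start}}
\newcommand{\chk}{\mathsf{check}}

\title{Limits of the Equivalence between Continuity and Robustness in Persuasion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

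\begin{abstract}
Consider a finite Bayesian persuasion model in which each receiver utility may be off by $\delta$. Gradwohl, Hu and Smorodinsky show that a max-min sender's loss vanishes with $\delta$ (\emph{robustness}) if and only if the worst-case loss of a sender who knows the receiver does (\emph{continuity}). We show that this equivalence does not extend to rates. For every $k$, the informed sender may lose $O(\delta^k)$ while the max-min sender loses order $\delta$. Moreover, whether the two losses agree to first order is undecidable, even for robust models that differ in only two receiver utilities. So is the question of whether they agree at a given $\delta>0$. On the other hand, in every robust model the first-order coefficients exist, and for rational data they can be approximated to any precision. Our constructions use receiver ties and state-dependent sender utilities.
\end{abstract}

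\section{Introduction}

In Bayesian persuasion \citep{KG}, a sender (she) commits to a way of disclosing information about a state, and a receiver (he) then acts on what he has learned. Optimal policies are tailored to the receiver's utilities, and often leave him exactly indifferent. It therefore matters what happens when each of these utilities is known only up to an error $\delta$.

\citet*{GHS}, henceforth GHS, separate two questions. Under \emph{continuity}, the sender knows the receiver and the modeler does not. We write $C(\delta)$ for the largest amount by which the sender's optimal payoff can fall short of the benchmark. Under \emph{robustness}, the sender is ignorant too, and must use one policy against all nearby receivers. We write $M(\delta)$ for the shortfall of her max-min payoff. Clearly $C(\delta)\le M(\delta)$. GHS prove that, with finitely many states and actions, $C(\delta)\to0$ if and only if $M(\delta)\to0$.

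How far does this equivalence go? The function $C$ is determined by ordinary persuasion problems, each a linear program. The function $M$ is determined by max-min policies, whose existence GHS prove but which they do not characterize. One would like to read the size of $M(\delta)$ off that of $C(\delta)$. Failing that, one would like a test for when the two agree to first order, comparable to the test that GHS give for robustness. We show that both are impossible. The first failure can be seen in a small example.

\begin{example}\label{ex:intro}
There are four equally likely states and four actions. The receiver's utility $u$ and the sender's utility $v$ are as follows.
\[
\begin{array}{c|cccc}
u&a_0&a_1&a_2&o\\\hline
h&0&0&0&-1\\
p_1&0&1&1&2\\
q_1&0&1&1&2\\
q_2&0&0&1&2
\end{array}
\qquad\qquad
\begin{array}{c|cccc}
v&a_0&a_1&a_2&o\\\hline
h&0&1&1&0\\
p_1&0&1&0&1\\
q_1&0&0&1&1\\
q_2&0&0&0&1
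\end{array}
\]
The sender obtains $1$ by revealing whether the state is $h$. A perturbed receiver, however, may choose $a_0$ at $h$. To prevent this, she can pool $h$ with a mass of order $\delta$ of either $p_1$ or $q_1$.

An informed sender uses $p_1$ if the receiver will then choose $a_1$, and $q_1$ if he will choose $a_2$. This costs her nothing. It can fail only when he is within $O(\delta^2)$ of indifference between $a_1$ and $a_2$, and then a mass $O(\delta^2)$ of $q_2$ settles the matter. An ignorant sender must either risk a mismatch or use a mass of order $\delta$ of $q_2$. Indeed, Theorem~\ref{thm:rates} gives $C(\delta)\le64\delta^2$ and $M(\delta)\ge\delta/12$ for all $\delta\le1/32$.\hfill$\square$
\end{example}

Our first result (Theorem~\ref{thm:rates}) extends the example to every order. For each $k$ there is a model with $C(\delta)=O(\delta^k)$ in which $M(\delta)$ is of order $\delta$, the worst order that a robust model can have. This cannot be pushed further: if $C(\delta)=O(\delta^k)$ for all $k$ in one model, then $M(\delta)=0$ for small $\delta$.

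Our main result (Theorem~\ref{thm:main}) is that no algorithm decides whether $M(\delta)/C(\delta)\to1$. We construct a sequence of robust models with the same states, actions, prior and sender utility, and the same explicit function $C$ near zero. In the $n$th model, the ratio tends to one if and only if a fixed universal machine does not halt on input $n$. The same holds with the minimal worst-case regret in place of $M$. A variant shows that, for any fixed rational $\delta>0$, it is undecidable whether a max-min sender can guarantee a given payoff (Theorem~\ref{thm:fixed}). In all of these results there is a single expected-utility receiver, and the uncertainty set is a full sup-norm ball. The sender's utility depends on the state, and the benchmark receiver has ties.

Section~\ref{sec:model} defines the losses. It also shows that in robust models their first-order coefficients exist and, for rational data, can be approximated (Proposition~\ref{prop:slopes}). Section~\ref{sec:rates} separates the rates. Section~\ref{sec:main} establishes undecidability through a sufficient condition and a necessary condition (Propositions~\ref{prop:suff} and~\ref{prop:nec}). Section~\ref{sec:final} determines the exact degree of undecidability and draws a consequence for the number of messages.

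\subsection{Related literature}

The closest work is GHS, whose model we adopt. Their results, like those of \citet*{LRS} on tie-breaking, concern whether a loss vanishes. GHS also observe that the convergence is not uniform across models. Our separation holds within a single model.

Quantitative and computational results are available for receivers who only approximately best-reply. \citet{Gan} and \citet{LC} bound the resulting loss when every action can be made strictly optimal. Our linear upper bound on $M$ combines their mixing argument with the characterization of GHS. \citet{YZ} show that the sender's problem under approximate best replies is NP-hard. They also show that it is a finite linear program, solvable in polynomial time when the number of states or actions is fixed. In their model, the adversary chooses the receiver's mistake separately after each message. In ours, one utility function governs his response to all messages, and the problem is undecidable with both numbers fixed. For Stackelberg games with interval uncertainty about the follower's payoffs, \citet*{KFS} give a mixed-integer program.

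\citet{BTXZ} study regret minimization against a binary-action receiver with unknown utility. They find optimal policies with a continuum of messages, and values such as $1/e$. So it is known that ignorance can lead beyond finite linear programming. We are not aware of an earlier undecidability result for persuasion with interval uncertainty about utilities.

Several of our tools are borrowed. Encoding counters by prime powers goes back to \citet{Minsky}, and simulating machines by affine maps is a familiar technique \citep*[e.g.,][]{KCG}. The main work here is to make the simulation survive an adversary who perturbs every utility independently. Subtracting a multiple of the sender's utility from the receiver's, which we use for Theorem~\ref{thm:rates}(ii), is Molodtsov's device \citep[see][]{LM}; it also appears in Lemma~8 of GHS. Lemma~\ref{lem:sample} uses importance sampling in the manner of \citet{LS}.

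\section{Model and Preliminaries}\label{sec:model}

A \emph{BP model} consists of finite sets $\Omega$ of states and $A$ of actions, a full-support prior $\mu_0$, a sender utility $v:A\times\Omega\to[0,1]$, and a benchmark receiver type $\theta_0$. A type $\theta$ is a utility function $u_\theta:A\times\Omega\to\R$. The model is \emph{rational} if $\mu_0$, $v$ and $u_{\theta_0}$ take rational values. We identify each state with a unit vector in $\R^\Omega$, and extend $u_\theta(a,\cdot)$ and $v(a,\cdot)$ linearly.

A signal policy $\pi$ is a distribution on $\Delta(\Omega)$ with mean $\mu_0$. At belief $\mu$, an action is \emph{induced} if it is best for the sender among the receiver's best replies. Let $V(\theta,\mu)$ be her payoff from such an action, and put
\[
W(\theta,\pi)=\int V(\theta,\mu)\,\pi(d\mu),\qquad
W^*(\theta)=\max_\pi W(\theta,\pi).
\]
The maximum is attained with at most $|A|$ messages \citep{KG}. It is the value of the linear program
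\begin{equation}\label{eq:lp}
\max\Big\{\sum_a v(a,x_a):\ x_a\in\R^\Omega_+,\ \sum_a x_a=\mu_0,\ u_\theta(a,x_a)\ge u_\theta(b,x_a)\ \ \forall a,b\Big\}.
\end{equation}

Let $\Ball_\delta$ be the closed sup-norm ball of radius $\delta$ around $\theta_0$. For $a\in A$, let $\theta^a\in\Ball_\delta$ be the type that, in every state, adds $\delta$ to the utility of $a$ and subtracts $\delta$ from the utility of every other action.

\subsection{Rates of Continuity and Robustness}

The sender's \emph{loss} is $L(\theta,\pi)=W^*(\theta_0)-W(\theta,\pi)$. Define
\begin{gather*}
C(\delta)=\sup_{\theta\in\Ball_\delta}\min_\pi L(\theta,\pi),\qquad
M(\delta)=\min_\pi\sup_{\theta\in\Ball_\delta}L(\theta,\pi),\\
\Reg(\delta)=\min_\pi\sup_{\theta\in\Ball_\delta}\big[W^*(\theta)-W(\theta,\pi)\big].
\end{gather*}
The last two minima are attained (GHS, Proposition~1). From the definitions, $0\le C\le M$ and $\Reg\ge M-C$. By Theorem~1 and Proposition~2 of GHS, $C(\delta)\to0$ if and only if $M(\delta)\to0$. In that case we call the model \emph{robust}.

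Every model that we construct has $W^*(\theta_0)=1$. No payoff can then exceed the benchmark, so $C$ and $M$ also measure absolute deviations from it, and $\Reg\le M$.

Define $M_N$ and $\Reg_N$ like $M$ and $\Reg$, with an infimum over policies supported on at most $N$ beliefs. The functions $C$, $M_N$ and $\Reg_N$ are defined by first-order formulas over the reals, so they are semialgebraic. We use three standard facts \citep*{Tarski,BCR}.
\begin{itemize}
\item A semialgebraic function that is bounded near zero has a limit as $\delta\downarrow0$.
\item If it is $O(\delta^k)$ for every $k$, then it vanishes for all small $\delta>0$.
\item First-order sentences about the reals with rational coefficients are decidable. Thus, in a rational model, finite limits of $C/\delta$, $M_N/\delta$ and $\Reg_N/\delta$ can be approximated, and also compared exactly. The same holds for values at rational $\delta$.
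\end{itemize}

These facts do not apply directly to $M$ and $\Reg$. The next lemma shows that a number of messages independent of $\delta$ is almost enough.

\begin{lemma}\label{lem:sample}
Every BP model has a constant $\Lambda\ge0$, computable if the model is rational, with the following properties.
\begin{enumerate}
\item[(i)] $W^*(\theta)\le W^*(\theta_0)+\Lambda\delta$ for all $\delta>0$ and $\theta\in\Ball_\delta$.
\item[(ii)] For every $\epsilon>0$ there is an $N$, computable from $\epsilon$, $|A|$ and $|\Omega|$, such that for every $\delta>0$ and policy $\pi$, some policy $\hat\pi$ supported on at most $N$ beliefs satisfies
\[
L(\theta,\hat\pi)\le L(\theta,\pi)+\epsilon\Big(\sup_{\theta'\in\Ball_\delta}L(\theta',\pi)+\Lambda\delta\Big)\qquad\text{for all }\theta\in\Ball_\delta .
\]
\end{enumerate}
\end{lemma}

\begin{proposition}\label{prop:slopes}
In every robust BP model, the limits
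\[
\kappa_C=\lim_{\delta\downarrow0}\frac{C(\delta)}\delta,\qquad
\kappa_M=\lim_{\delta\downarrow0}\frac{M(\delta)}\delta,\qquad
\kappa_R=\lim_{\delta\downarrow0}\frac{\Reg(\delta)}\delta
\]
exist and are finite. There is an algorithm that, given a robust rational model, approximates them to any prescribed precision.
\end{proposition}

Both proofs are in Appendix~\ref{app:model}.

\begin{definition}
A robust BP model satisfies \textbf{first-order equivalence} if $\kappa_M=\kappa_C$.
\end{definition}

In such a model, learning the receiver's type would raise the sender's worst-case payoff by only $o(\delta)$.

\section{Continuity and Robustness Can Have Different Rates}\label{sec:rates}

By Proposition~\ref{prop:slopes}, $C(\delta)\to0$ implies $M(\delta)=O(\delta)$. No polynomial rate of continuity improves this conclusion.

\begin{theorem}\label{thm:rates}
\leavevmode
\begin{enumerate}
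\item[(i)] For every $k\ge2$ there is a robust BP model with $2k$ states and $k+2$ actions such that, for all $0<\delta\le1/32$,
\[
C(\delta)\le(8\delta)^k,\qquad M(\delta)\ge\frac{\delta}{2k(k+1)},\qquad \Reg(\delta)\ge\frac{\delta}{2k(k+1)}-(8\delta)^k .
\]
\item[(ii)] If a BP model has $C(\delta)=O(\delta^k)$ for every $k$, then $M(\delta)=0$ for all sufficiently small $\delta$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:rates}. For (i), we repeat the device of Example~\ref{ex:intro}. At level $i$, the informed sender needs a mass of order $\delta^i$ to rule out one more action. She can draw it from either of two states that the benchmark receiver regards as identical. Either one choice costs nothing, or the receiver is so close to indifference that a mass of order $\delta^{i+1}$ suffices at the next level. She pays only at level $k$. The ignorant sender must overcome an uncertainty of order $\delta$ at whichever level she stops.

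\section{First-Order Equivalence Is Undecidable}\label{sec:main}

A two-counter machine is a finite program acting on two nonnegative integers. An instruction halts, or increments a counter and jumps, or branches on whether a counter is zero and decrements it if it is not. There is such a machine for which the set
\[
\Halt=\{n\ge0:\text{ the machine halts when started with counters }(n,0)\}
\]
is complete among recursively enumerable sets, and hence undecidable \citep[Chapter~14]{Minsky}. We fix one.

\begin{theorem}\label{thm:main}
There is a computable sequence $(G_n)$ of robust rational BP models, with a uniform prior, that differ from one another in only two entries of the receiver's utility, such that:
\begin{enumerate}
\item[(i)] In every $G_n$, $\displaystyle C(\delta)=\frac{\delta}{2|\Omega|(100-\delta)}$ for all $0<\delta\le1/4$.
\item[(ii)] If $n\notin\Halt$, then $M(\delta)=C(\delta)+O(\delta^2)$ and $\kappa_M=\kappa_R=\kappa_C$.
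\item[(iii)] If $n\in\Halt$, then $\kappa_M\ge\kappa_R>\kappa_C$.
\end{enumerate}
In particular, neither $\kappa_M=\kappa_C$ nor $\kappa_R=\kappa_C$ is decidable.
\end{theorem}

The difficulty does not come from taking a limit.

\begin{theorem}\label{thm:fixed}
Fix a rational $\delta>0$. There are a rational number $c$ and a computable sequence of rational BP models, differing in only two entries of the receiver's utility, such that $C(\delta)=c$ in all of them, and $M(\delta)=c$ in the $n$th if and only if $n\notin\Halt$. In particular, it is undecidable whether the sender can guarantee a given rational payoff against all types in $\Ball_\delta$.
\end{theorem}

Both theorems pass through an auxiliary problem, in which one distribution over beliefs must pass several tests at every threshold.

\begin{definition}\label{def:system}
A \emph{threshold system} $T$ consists of a finite set $S$ partitioned into \emph{blocks}, $J\ge2$ distinguished singleton blocks $\{c_1\},\dots,\{c_J\}$, called \emph{checkpoints}, and $J$ \emph{tests}. Test $j$ consists of vectors $\ell_j,g_j\in[-4,4]^S$ and $\sigma_j\in\{-1,1\}^S$, where $\sigma_j$ is constant on each block and $\sigma_j(\omega)g_j(\omega)\ge0$ for all $\omega\in S$.

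Let $D\subseteq\Delta(S)$ be the set of beliefs supported on a single block. For a distribution $\nu$ on $D$, a handicap $\gamma\in[0,1/2]$ and a threshold $t\in\R$, put
\begin{align*}
\score^\gamma_j(\nu,t)&=\int (g_j\cdot\xi)\,\one\big[(\ell_j-\gamma\sigma_j)\cdot\xi>t\big]\,\nu(d\xi),\\
\dfc^\gamma_j(\nu)&=-\inf_t\,\score^\gamma_j(\nu,t)\ \ge0 .
\end{align*}
We call $\nu$ a \emph{$\gamma$-solution} if the \emph{deficit} $\dfc_j^\gamma(\nu)$ is zero for every $j$. We call it \emph{balanced} if it gives all checkpoints the same mass, and this mass is at least $1/(2J)$.
\end{definition}

The handicap makes rewards harder to collect and penalties harder to avoid. It will represent the perturbation of the receiver's utilities on $S$.

\begin{lemma}\label{lem:machine}
There is a computable sequence $(T_n)$ of rational threshold systems, with all $\ell_j\in[-3,3]^S$ and differing in only two entries of the vectors $\ell_j$, such that:
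\begin{enumerate}
\item[(i)] For all $n$, $j$ and $\gamma\in[0,1/2]$, some balanced $\nu$ has $\dfc^\gamma_j(\nu)=0$.
\item[(ii)] If $n\notin\Halt$, then for every $\gamma\in[0,1/2]$ some balanced $\nu$ has $\dfc^\gamma_j(\nu)\le\gamma$ for all $j$.
\item[(iii)] If $n\in\Halt$, then $T_n$ has no $0$-solution.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:machine}. Two tests with opposite rewards force a signed measure on the line to vanish. We use such equations to require that an atom encoding one configuration of the machine be accompanied by an atom encoding the next. A halting configuration cannot meet this requirement.

We now turn a threshold system $T$ into a BP model $G(T)$. The states are $\Omega=\{h\}\cup S$, with the uniform prior. Let $\lambda=1/(8J^2)$. Let $\beta_j,f_j\in\R^S$ vanish off the checkpoints, with
\[
\beta_j(c_i)=\begin{cases}21&i=j,\\-21&i\ne j,\end{cases}
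\qquad
f_j(c_i)=\begin{cases}8J(J-1)&i=j,\\-8J&i\ne j.\end{cases}
\]
The actions are an outside action $o$, a threat $z$, a default $b_B$ for each block $B$, and a pair $a_j^-,a_j^+$ for each test. The utilities are as follows, where $\omega\in S$.
\begin{center}
\begin{tabular}{ccccc}
\toprule
&$u_{\theta_0}(\cdot,h)$&$u_{\theta_0}(\cdot,\omega)$&$v(\cdot,h)$&$v(\cdot,\omega)$\\
\midrule
$o$&$-1$&$1$&$0$&$1$\\
$z$&$0$&$-200$&$0$&$1/2$\\
$b_B$&$0$&$-\one[\omega\notin B]$&$1$&$1/2$\\
$a_j^-$&$0$&$-100+\beta_j(\omega)$&$1$&$\big(1+\lambda f_j(\omega)\big)/2$\\
$a_j^+$&$0$&$-100+\beta_j(\omega)+\ell_j(\omega)$&$1$&$\big(1+\lambda f_j(\omega)+\lambda g_j(\omega)\big)/2$\\
\bottomrule
\end{tabular}
\end{center}
All sender utilities lie in $[0,1]$. Revealing whether the state is $h$ shows that $W^*(\theta_0)=1$. For $0<\delta\le1/4$, put
\begin{equation}\label{eq:rho}
\rho=\frac{\delta}{100-\delta},\qquad \Gamma(\delta)=\frac{\rho}{2|\Omega|}.
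\end{equation}

As in Example~\ref{ex:intro}, a perturbed receiver may choose the bad action $z$ at $h$. To prevent this, the sender must pool each unit of $h$ with at least $\rho$ units of other states, which costs $\Gamma(\delta)$. She is free to randomize over the composition $\xi\in\Delta(S)$ of what she adds. The distribution of $\xi$ plays the role of $\nu$.

\subsection{Sufficient Condition for First-Order Equivalence}

For a distribution $\nu$ on $D$, define the policy $\pi_\nu$ as follows. In state $h$, the sender announces a draw $\xi$ from $\nu$. In state $\omega\in S$, she announces $\xi$ according to the subprobability measure $\rho\,\xi(\omega)\,\nu(d\xi)$, and otherwise sends a separate message. The posterior after $\xi$ is proportional to $h+\rho\xi$.

\begin{proposition}[Sufficient Condition]\label{prop:suff}
In $G(T)$, for every $0<\delta\le1/4$ and $\theta\in\Ball_\delta$ there is a test $j$ such that every balanced $\nu$ satisfies
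\[
L(\theta,\pi_\nu)\le\Gamma(\delta)\big(1+\lambda\dfc^{2\delta}_j(\nu)\big).
\]
\end{proposition}

The proof is in Appendix~\ref{app:suff}. By raising the utilities of $a_j^-$ and $a_j^+$ at $h$, the adversary runs test $j$, and the difference between the two raises sets the threshold. The danger is that the ball also lets him run different tests at different beliefs, collecting the penalties of each without paying the rewards. The checkpoints prevent this. To mix tests, he must bring two groups of actions close to a tie. The bonuses $\beta_j$ then change which group wins at some checkpoint, and the payments $f_j$ compensate the sender.

\subsection{Necessary Condition for First-Order Equivalence}

The converse applies to all policies, including those with infinitely many messages.

\begin{proposition}[Necessary Condition]\label{prop:nec}
In $G(T)$:
\begin{enumerate}
\item[(i)] $C(\delta)\ge\Gamma(\delta)$ for all $0<\delta\le1/4$.
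\item[(ii)] If $0<\delta\le1/4$ and $M(\delta)\le\Gamma(\delta)$, then $T$ has a $2\delta$-solution.
\item[(iii)] $\liminf_{\delta\downarrow0}\Reg(\delta)/\Gamma(\delta)\ge1$. If equality holds, then $T$ has a $0$-solution.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:nec}. Against the type $\theta^z$, the only way to lose no more than $\Gamma(\delta)$ is to add exactly $\rho$ units, all from one block. This fixes the form of the policy. Types that run a single test then show that the distribution of $\xi$ must be a solution.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $G_n=G(T_n)$. Each entry of $\ell_j$ enters the model through one entry of the receiver's utility, so only two entries depend on $n$.

An informed sender may choose $\nu$ to suit the test in Proposition~\ref{prop:suff}. Hence Lemma~\ref{lem:machine}(i) gives $C\le\Gamma$, and Proposition~\ref{prop:nec}(i) gives equality. This proves (i), and shows that $G_n$ is robust with $\kappa_C>0$.

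If $n\notin\Halt$, Lemma~\ref{lem:machine}(ii) and Proposition~\ref{prop:suff} give $\Reg(\delta)\le M(\delta)\le\Gamma(\delta)(1+2\lambda\delta)$. Together with $M\ge C$ and Proposition~\ref{prop:nec}(iii), this proves (ii). If $n\in\Halt$, then $T_n$ has no $0$-solution, so Proposition~\ref{prop:nec}(iii) gives $\kappa_R>\kappa_C$. Finally, $\kappa_M\ge\kappa_R$ because $M\ge\Reg$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
Multiplying the receiver's utilities and the radius by the same positive number changes no loss, so we may assume $\delta=1/4$. Obtain $T_n'$ from $T_n$ by replacing each $\ell_j$ with $\ell_j+\sigma_j/2$. The scores of $T_n'$ with handicap $1/2$ equal the scores of $T_n$ with handicap $0$.

Take the models $G(T_n')$ and $c=\Gamma(1/4)$, and apply Lemma~\ref{lem:machine} with $\gamma=0$. As before, $C(1/4)=c$. If $n\notin\Halt$, Proposition~\ref{prop:suff} gives $M(1/4)=c$. If $n\in\Halt$, Proposition~\ref{prop:nec}(ii) gives $M(1/4)>c$. Thus the sender can guarantee $1-c$ exactly when $n\notin\Halt$.
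\end{proof}

\section{Completeness and the Number of Messages}\label{sec:final}

Our upper and lower bounds match. Recall that a problem is in $\Pi^0_1$ if its negative instances are recursively enumerable.

\begin{corollary}
The following problems are $\Pi^0_1$-complete: whether a rational BP model is robust and satisfies first-order equivalence; and, for any fixed rational $\delta>0$, whether it satisfies $M(\delta)=C(\delta)$.
\end{corollary}
\begin{proof}
Hardness follows from Theorems~\ref{thm:main} and~\ref{thm:fixed}. Robustness is a first-order property of $C$, so it is decidable. Proposition~\ref{prop:slopes} approximates $\kappa_M$. Lemma~\ref{lem:sample} approximates $M(\delta)$, since $M(\delta)\le M_N(\delta)\le M(\delta)+\epsilon(1+\Lambda\delta)$. A strict inequality $\kappa_M>\kappa_C$ or $M(\delta)>C(\delta)$ is therefore detected at some finite precision.
\end{proof}

The error in Lemma~\ref{lem:sample} cannot be removed, even to first order.

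\begin{corollary}
Some robust rational BP model satisfies first-order equivalence, although $\lim_{\delta\downarrow0}M_N(\delta)/\delta>\kappa_C$ for every $N$.
\end{corollary}
\begin{proof}
For given $n$ and $N$, it is decidable whether $M_N(\delta)/\delta\to\kappa_C$ in $G_n$. This convergence implies $n\notin\Halt$. If every $n\notin\Halt$ admitted such an $N$, the complement of $\Halt$ would be recursively enumerable, which it is not.
\end{proof}

\subsection{Two Caveats}

First, Theorems~\ref{thm:main} and~\ref{thm:fixed} concern exact comparisons. When the machine halts, the gap is positive but may be extremely small. By the approximation results above, this is unavoidable. What the theorems rule out is an exact criterion that can be checked by an algorithm. Also, the regret statements concern the minimal regret itself; we do not determine the first-order payoff of a regret-minimizing policy.

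Second, the models are special. They have a state in which the benchmark receiver is indifferent among several actions, and the sender's utility depends on the state. The numbers of states and actions in Theorem~\ref{thm:main} are fixed but large. We make no claim about generic models, and we do not know whether undecidability persists with two states or with state-independent sender utility.

\appendix

\section{Proofs for Section~\ref{sec:model}}\label{app:model}

We use three classical results.
\begin{itemize}
\item \emph{Carath\'eodory's theorem.} Given a finite measure concentrated on a set, and $m$ integrable functions, some measure with at most $m+1$ atoms in that set has the same mass and the same $m$ integrals.
\item \emph{Auerbach's lemma.} A finite-dimensional normed space has a basis of unit vectors $\ell_i$ such that $\max_i|t_i|\le\|\sum_it_i\ell_i\|$ for all coefficients $t_i$.
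\item \emph{The theorem of \citet{VC}.} Consider a class of sets with finite VC dimension, Borel-parametrized by a Euclidean space. For each $\eta>0$ there is an $N_0$, computable from $\eta$ and a bound on the dimension, with the following property. For every probability measure $Q$, with positive probability the empirical measure of $N_0$ independent draws is within $\eta$ of $Q$ on every set in the class.
\end{itemize}

\begin{proof}[Proof of Lemma~\ref{lem:sample}]
By duality in \eqref{eq:lp}, there are $p\in\R^\Omega$ and $y_{ab}\ge0$ such that $p\cdot\mu_0=W^*(\theta_0)$ and
\[
v(a,\omega)+\sum_by_{ab}\big(u_{\theta_0}(a,\omega)-u_{\theta_0}(b,\omega)\big)\le p(\omega)\qquad\text{for all }a,\omega .
\]
Let $\Lambda=2\max_a\sum_by_{ab}$. If $a$ is a best reply of $\theta\in\Ball_\delta$ at $\mu$, then $u_{\theta_0}(a,\mu)-u_{\theta_0}(b,\mu)\ge-2\delta$ for all $b$. Hence
\[
\varphi_\theta(\mu):=p\cdot\mu-V(\theta,\mu)+\Lambda\delta\ge0,
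\qquad \int\varphi_\theta\,d\pi=L(\theta,\pi)+\Lambda\delta
\]
for every policy $\pi$. This proves (i). We prove (ii) in three steps.

\emph{Reduction to finitely many functions.} Suppose that $a$ is induced for $\theta$ at $\mu$. Passing from $\theta$ to $\theta^a$ weakly increases the advantage of $a$ over every other action. So $a$ remains a best reply, no new best reply appears, and $V(\theta^a,\mu)=V(\theta,\mu)$. Order the actions, and let $E(\theta,a)$ be the set of beliefs at which $a$ is the first induced action. Then
\begin{equation}\label{eq:decomp}
\varphi_\theta=\sum_a\one_{E(\theta,a)}\,\varphi_{\theta^a}\ \le\ F:=\sum_a\varphi_{\theta^a}.
\end{equation}
Each $E(\theta,a)$ is a Boolean combination of at most $4|A|$ half-spaces.

\emph{Sampling.} Let $\eta=\epsilon/(3|A||\Omega|)$ and $\eta'=|\Omega|\eta$. Give the linear functionals on the span of $\supp\pi$ the norm $\|\ell\|=\int|\ell|\,d\pi$, and take an Auerbach basis $(\ell_i)$. Consider the functions $\varphi_{\theta^a}$, together with the positive and negative parts of the $\ell_i$. Let $F_1,\dots,F_m$ be those with positive $\pi$-integral, so that $1\le m\le|A|+2|\Omega|$. Put
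\[
q=\frac1m\sum_{i=1}^m\frac{F_i}{\int F_i\,d\pi},\qquad Q=q\,\pi .
\]
Then $Q$ is a probability measure, and $0\le F_i/q\le m\int F_i\,d\pi$ wherever $q>0$.

Consider the sets $E\cap\{F_i/q>t\}$, where $t\in\R$ and $E$ is either the simplex or some $E(\theta,a)$. For each $i$ the sets $\{F_i/q>t\}$ are nested. So the VC dimension of this class has a computable bound in terms of $|A|$ and $|\Omega|$. Choose an empirical measure $Q'$ on $N_0$ points that is within $\eta/m$ of $Q$ on the class. The points can be chosen outside any $Q$-null set. We may therefore assume that they lie in $\supp\pi\cap\{q>0\}$ and that the discarded functions vanish on them. Let $\pi'=Q'/q$. Integrating over $t$ gives
\begin{equation}\label{eq:approx}
\Big|\int_EF_i\,d\pi'-\int_EF_i\,d\pi\Big|\le\eta\int F_i\,d\pi
\end{equation}
for all these $E$ and all $i$. The same inequality holds trivially for the discarded functions.

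\emph{Restoring the mean.} By \eqref{eq:approx} and the Auerbach property, $|\int\ell\,d(\pi'-\pi)|\le\eta'\|\ell\|$ for every linear $\ell$. By the Hahn--Banach theorem in $L^1(\pi)$, there is a function $\psi$ with $|\psi|\le\eta'$ and $\int\mu\,d(\pi'-\pi)=\int\mu\,\psi\,d\pi$. The measure $(\eta'-\psi)\pi$ is nonnegative. Replace it by a measure $\pi''$ with at most $|\Omega|+2$ atoms and the same integrals of $\mu$ and $F$. Then
\[
\int\mu\,d(\pi'+\pi'')=(1+\eta')\mu_0,\qquad \int F\,d\pi''\le2\eta'\int F\,d\pi .
\]
So $\hat\pi=(\pi'+\pi'')/(1+\eta')$ is a policy with at most $N=N_0+|\Omega|+2$ atoms. By \eqref{eq:decomp} and \eqref{eq:approx},
\[
\int\varphi_\theta\,d\hat\pi\le\int\varphi_\theta\,d\pi+3\eta'\int F\,d\pi .
\]
Since $\int F\,d\pi\le|A|\big(\sup_{\theta'}L(\theta',\pi)+\Lambda\delta\big)$, this proves (ii).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:slopes}]
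We first show that $M(\delta)=O(\delta)$. Call two actions duplicates if $\theta_0$ gives them the same utility in every state. Proposition~5 of GHS states that a robust model has an optimal policy $\pi$ with the following property. Each $\mu\in\supp\pi$ has an induced action $a_\mu$ whose best-reply region is full-dimensional, and all of whose duplicates give the sender $V(\theta_0,\mu)$ at $\mu$. By Carath\'eodory's theorem we may take $\supp\pi$ finite.

For each $\mu\in\supp\pi$, choose $\bar\mu$ in the relative interior of the best-reply region of $a_\mu$. There is a $\zeta>0$ such that, at every $\bar\mu$, the action $a_\mu$ beats all its non-duplicates by at least $\zeta$. Let $s=5\delta/\zeta$ and $m_0=\min_\omega\mu_0(\omega)$, and take $\delta$ small enough that $s<m_0$. At the vector $\mu+s\bar\mu$, every best reply of every $\theta\in\Ball_\delta$ is a duplicate of $a_\mu$, because $s\zeta>2\delta(1+s)$.

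The vectors $(1-s/m_0)\pi(\{\mu\})(\mu+s\bar\mu)$ sum to at most $(1-s/m_0)(1+s/m_0)\mu_0\le\mu_0$. Use one message for each of them, and one for the remainder. This guarantees $(1-s/m_0)W^*(\theta_0)$, so $M(\delta)\le s/m_0=O(\delta)$.

It follows that $C/\delta$ is bounded near zero, so $\kappa_C$ exists. By Lemma~\ref{lem:sample}(i), $\Reg\le M+\Lambda\delta$. The worst-case loss of a regret-minimizing policy is thus at most $\Reg+C\le2M+\Lambda\delta$. With $N=N(\epsilon)$, Lemma~\ref{lem:sample}(ii) gives
\[
0\le M_N-M\le\epsilon(M+\Lambda\delta),\qquad
0\le\Reg_N-\Reg\le2\epsilon(M+\Lambda\delta).
\]
The semialgebraic functions $M_N/\delta$ and $\Reg_N/\delta$ are bounded near zero, so they converge. Letting $\epsilon\to0$ shows that $\kappa_M$ and $\kappa_R$ exist. Since $M\le M_N$, they differ from the limits of $M_N/\delta$ and $\Reg_N/\delta$ by at most $2\epsilon(\lim M_N/\delta+\Lambda)$. In a rational model this bound is computable, and it tends to zero with $\epsilon$.
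\end{proof}

\section{Proofs for Section~\ref{sec:rates}}\label{app:rates}

\begin{proof}[Proof of Theorem~\ref{thm:rates}(i)]
The states are $h,p_1,\dots,p_{k-1},q_1,\dots,q_k$, with the uniform prior. We say that $p_i$ and $q_i$ have level $i$. The actions are $a_0,\dots,a_k$ and $o$, with utilities
\[
\begin{array}{c|cc|cc}
&u_{\theta_0}(a_j,\cdot)&u_{\theta_0}(o,\cdot)&v(a_j,\cdot)&v(o,\cdot)\\\hline
h&0&-1&\one[j\ge1]&0\\
p_i&\one[j\ge i]&2&\one[j=i]&1\\
q_i&\one[j\ge i]&2&\one[j>i]&1
\end{array}
\]
At beliefs that exclude $h$, every type in $\Ball_\delta$ chooses $o$ and the sender gets $1$. Revealing whether the state is $h$ gives $W^*(\theta_0)=1$.

\emph{The informed sender.} Fix $\theta\in\Ball_\delta$. Let $\epsilon_i=(8\delta)^i$, so that $\sum_{i\ge1}\epsilon_i\le1/3$. Define
\[
x_0=h,\qquad x_i=x_{i-1}+\epsilon_iq_i\quad(i\le k),\qquad x_i'=x_{i-1}+\epsilon_ip_i\quad(i<k).
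\]
Each of these vectors $x$ describes a two-message policy that sends the first message with probability $x(\omega)$ in state $\omega$. The first posterior is proportional to $x$, and the second excludes $h$. The action $o$ is not a best reply at $x$, since
$u_\theta(o,x)\le-\frac13+\frac43\delta<-\frac43\delta\le u_\theta(a_0,x)$.

Call $x$ \emph{$i$-ready} if some $j\ge i$ has $u_\theta(a_j,x)\ge\max_lu_\theta(a_l,x)-\epsilon_i/2$. The vector $x_0$ is $1$-ready. Suppose that $x_{i-1}$ is $i$-ready, with witness $j$. At both $x_i$ and $x_i'$, the action $a_j$ beats every $a_l$ with $l<i$ by at least $(1-2\delta)\epsilon_i-\epsilon_i/2>0$. So all best replies at these vectors have index at least $i$. There are three cases.
\begin{itemize}
\item If $i=k$, then $a_k$ is the best reply at $x_k$, and the policy $x_k$ loses $\epsilon_k/(2k)$.
\item If $i<k$ and $a_i$ is a best reply at $x_i'$, then the policy $x_i'$ loses nothing.
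\item Otherwise, some action of index greater than $i$ is a best reply at $x'_i$. Moving from $x_i'$ to $x_i$ changes each action's utility by at most $2\delta\epsilon_i=\epsilon_{i+1}/4$. So $x_i$ is $(i+1)$-ready, and we continue.
\end{itemize}
Hence $C(\delta)\le(8\delta)^k$, and the model is robust.

\emph{The ignorant sender.} We claim that every belief $\mu$ satisfies
\begin{equation}\label{eq:pointwise}
\sum_{j=0}^k\big(1-V(\theta^{a_j},\mu)\big)\ge\delta\,\mu(h).
\end{equation}
Let $\tau_j$ be the $\mu$-mass of the states of level greater than $j$. If $\tau_j<2\delta$, then type $\theta^{a_j}$ strictly prefers $a_j$ to every other $a_l$, and so chooses $a_j$ or $o$. This applies to $j=k$, since $\tau_k=0$. Let $j$ be the least index to which it applies.

If $j=0$, or if one of $\theta^{a_j}$ and $\theta^{a_k}$ chooses $o$, then some term in \eqref{eq:pointwise} is at least $\mu(h)$. Otherwise, term $j$ is at least $\sum_{i\ge j}\mu(q_i)$, and term $k$ is at least $\sum_i\mu(p_i)$. These two bounds add up to at least $\tau_{j-1}\ge2\delta$, so one of them is at least $\delta$. This proves \eqref{eq:pointwise}.

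Integrating against any policy $\pi$ gives $\sum_{j=0}^kL(\theta^{a_j},\pi)\ge\delta/(2k)$. The bound on $M$ follows, and the bound on $\Reg$ follows from $\Reg\ge M-C$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rates}(ii)]
Since $C$ is semialgebraic, $C(t)=0$ for some $t>0$. The type $\theta$ with $u_\theta=u_{\theta_0}-tv$ lies in $\Ball_t$. It therefore has a finitely supported optimal policy $\pi$ with $W(\theta,\pi)\ge W^*(\theta_0)$. Let $a$ be induced for $\theta$ at $\mu\in\supp\pi$. If $v(b,\mu)<v(a,\mu)$, then
\[
u_{\theta_0}(a,\mu)-u_{\theta_0}(b,\mu)\ge t\big(v(a,\mu)-v(b,\mu)\big)>0 .
\]
There are finitely many such margins. When $2\delta$ is below all of them, no such $b$ is a best reply at $\mu$ for any type in $\Ball_\delta$. So $\pi$ guarantees $W^*(\theta_0)$.
\end{proof}

\section{Proofs for Section~\ref{sec:main}}

\subsection{Proof of Lemma~\ref{lem:machine}}\label{app:machine}

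\emph{Step 1: from the machine to rules.} We use finitely many \emph{labels}, each of which owns finitely many \emph{rules}. A rule has at most two \emph{successors} $(q,\alpha)$, where $q$ is a label and $\alpha\in(0,3]$. Some rules are \emph{pinned}.

A \emph{position} is a pair $(q,x)$ with $q$ a label and $x\in(0,1]$. A rule \emph{applies} at $(q,x)$ if $q$ owns it and, in case it is pinned, $x=1$. It then generates the pair $(q',\alpha x)$ for each successor $(q',\alpha)$. A set $Y$ of positions is \emph{closed} if, at each of its positions, some applicable rule generates only members of $Y$. Unions of closed sets are closed, so there is a largest closed set $Y^*$.

For each nonempty $P\subseteq\{2,3\}$, let the label $\chk_P$ own a pinned rule with no successors and, for each $p\in P$, a rule with the single successor $(\chk_P,p)$. Each rule of the second kind at least doubles $x$, which must stay at most $1$. Hence $(\chk_P,x)\in Y^*$ if and only if $1/x$ is a (possibly empty) product of primes from $P$.

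Name the two counters $2$ and $3$. Each instruction $q$ is a label. Encode the configuration with instruction $q$ and counter values $(i,j)$ as $(q,2^{-i}3^{-j})$. Assign rules as follows.
\begin{itemize}
\item A halting instruction owns no rule.
\item ``Increment $p$ and go to $q'$'' owns one rule, with successor $(q',1/p)$.
\item ``If $p$ is zero go to $q'$, otherwise decrement it and go to $q''$'' owns two rules. The first has successors $(q',1)$ and $(\chk_{\{2,3\}\setminus\{p\}},1)$. The second has successors $(q'',p)$ and $(\chk_{\{2,3\}},p)$.
\item A new label $\start$ owns one pinned rule $r_0$, with successor $(q_0,2^{-n})$, where $q_0$ is the initial instruction.
\end{itemize}
At the code of a branching configuration, the check generated by a rule lies in $Y^*$ exactly when that rule is the correct branch. So if the code of a configuration lies in $Y^*$, the configuration is not halting, and the code of the next one lies in $Y^*$. Conversely, the codes along an infinite run, together with the check positions in $Y^*$, form a closed set. Therefore
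\begin{equation}\label{eq:closed}
(\start,1)\in Y^*\iff n\notin\Halt .
\end{equation}
Finally, replace each successor $(q,\alpha)$ of each of these rules by $(\tilde q,\alpha)$, where $\tilde q$ is a fresh label whose only rule has the single successor $(q,1)$. This preserves \eqref{eq:closed}. It also ensures that the owner and the successors of any one rule have distinct labels.

\emph{Step 2: from rules to equations.} Associate with each rule $r$ an unknown finite measure $\nu_r$ on $[0,1]$. Write $\alpha_\#$ for the push-forward under $x\mapsto\alpha x$. Impose the following equations between measures on $\R$:
\begin{align}
\sum_{r\text{ owned by }q}\nu_r-\frac14\sum_{r\text{ with a successor }(q,\alpha)}\alpha_\#\nu_r&=0&&\text{for each label }q\ne\start,\label{eq:flow}\\
(1-x)\,\nu_r(dx)&=0&&\text{for each pinned rule }r.\label{eq:pin}
\end{align}
Each rule occurs at most once in each equation. So each equation has the form
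\begin{equation}\label{eq:form}
\sum_r(\alpha_r)_\#(\chi_r\nu_r)=0,\qquad \alpha_r\in(0,3],\quad \chi_r(x)\in\{0,\ 1,\ -\tfrac14,\ 1-x\}.
\end{equation}

Suppose that the equations have a solution with $\nu_{r_0}\neq0$. Let $Y$ be the set of positions $(q,x)$ such that $\nu_r(\{x\})>0$ for some rule $r$ owned by $q$. By \eqref{eq:pin}, this rule applies at $(q,x)$, and $(\start,1)\in Y$. If $(q',\alpha)$ is a successor of $r$, then the second sum in the equation for $q'$ has an atom at $\alpha x$. So the first sum has one too, which means that $\alpha x\le1$ and $(q',\alpha x)\in Y$. Thus $Y$ is closed, and $n\notin\Halt$.

Conversely, suppose that $n\notin\Halt$. At each position of $Y^*$, choose an applicable rule that stays in $Y^*$. Starting from $(\start,1)$, these choices generate a tree in which each node has at most two children. For each node of depth $i$, with position $(q,x)$ and rule $r$, add to $\nu_r$ an atom of mass $4^{-i}$ at $x$. Equations \eqref{eq:flow} and \eqref{eq:pin} hold by construction. The total mass is at most $\sum_i2^i4^{-i}=2$, and the root contributes $1$. After rescaling, we obtain a solution of total mass $1/2$ in which $\nu_{r_0}$ has mass at least $1/4$.

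\emph{Step 3: from equations to tests.} Let $J$ be twice the number of equations, plus two. The set $S$ consists of $J$ checkpoints and a block $B_r=\{r^0,r^1,r^*\}$ for each rule $r$. There are three kinds of tests.
\begin{itemize}
\item \emph{Equation tests.} There is one for each equation \eqref{eq:form} and each sign $\iota\in\{-1,1\}$. On $B_r$, let $\sigma$ be a sign such that $\sigma\iota\chi_r\ge0$ on $[0,1]$. On $(r^0,r^1,r^*)$, set
\[
\ell=(0,\ \alpha_r,\ \sigma),\qquad g=(\iota\chi_r(0),\ \iota\chi_r(1),\ 0).
\]
On the checkpoints, set $\ell=g=0$ and $\sigma=1$.
\item \emph{The purity test.} Here $\ell\equiv0$ and $\sigma\equiv-1$. Set $g=-1$ on the states $r^*$, and $g=0$ elsewhere.
\item \emph{The start test.} Set $g=3$ on $B_{r_0}$ and $g=-1$ elsewhere, and let $\ell=\sigma=\operatorname{sign}g$.
\end{itemize}
The number $2^{-n}$ occurs in one equation, and hence in two entries of the vectors $\ell$. Nothing else depends on $n$. If $\nu$ gives mass $m$ to beliefs on $B_{r_0}$, then for any handicap the start test has scores $4m-1$, $3m$ and $0$ as $t$ increases. So its deficit is zero if and only if $m\ge1/4$.

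For (i), the uniform distribution on the checkpoints passes every test other than the start test. For the start test, move half of its mass to $B_{r_0}$.

For (ii), take the solution of total mass $1/2$ from Step~2. Let $\nu$ give mass $1/(2J)$ to each checkpoint. On beliefs over $B_r$, let it be the image of $\nu_r$ under
\[
x\mapsto\xi=(1-\gamma)\big((1-x)r^0+xr^1\big)+\gamma r^* .
\]
In an equation test, the weight on $r^*$ cancels the handicap exactly:
\[
(\ell-\gamma\sigma)\cdot\xi=(1-\gamma)\alpha_rx,\qquad g\cdot\xi=(1-\gamma)\iota\chi_r(x).
\]
So the score is $\iota(1-\gamma)$ times the value of the signed measure in \eqref{eq:form} on $(t/(1-\gamma),\infty)$, which is zero. The start test has deficit zero, and the purity test has deficit $\gamma/2$.

For (iii), let $\nu$ be a $0$-solution. By the purity test, $\nu$-almost every belief gives no weight to the states $r^*$. So on beliefs over $B_r$, $\nu$ is the image of a measure $\nu_r$ under $x\mapsto(1-x)r^0+xr^1$. The two tests of an equation show that its signed measure vanishes on every half-line $(t,\infty)$, and hence is zero. The start test gives $\nu_{r_0}\ne0$. By Step~2, $n\notin\Halt$.\qed

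\subsection{Sufficient Condition Proofs}\label{app:suff}

We begin with a formula for the loss in $G(T)$, which is also used in Appendix~\ref{app:nec}. Let $0<\delta\le1/4$. By \eqref{eq:rho},
\begin{equation}\label{eq:numbers}
\delta(1+\rho)=100\rho,\qquad 99\rho\le\delta,\qquad\rho\le1/399 .
\end{equation}
At beliefs that exclude $h$, every type in $\Ball_\delta$ chooses $o$ and the sender gets $1$. Any other belief $\mu$ is proportional to $h+w\rho\xi$ for some $w\ge0$ and $\xi\in\Delta(S)$. (If $w=0$, fix $\xi$ arbitrarily.) Put
\[
K_\theta(w,\xi)=\frac2\rho\cdot\frac{1-V(\theta,\mu)}{\mu(h)}\ \ge0 .
\]
Depending on the induced action, $K_\theta$ equals
\begin{equation}\label{eq:K}
\begin{array}{c|c|c|c|c}
o&z&b_B&a_j^-&a_j^+\\\hline
2/\rho&2/\rho+w&w&w(1-\lambda f_j\cdot\xi)&w\big(1-\lambda(f_j+g_j)\cdot\xi\big)
\end{array}
\end{equation}
Conditional on state $h$, the posterior has law $|\Omega|\,\mu(h)\,\pi(d\mu)$. Writing $\E$ for expectation under this law, we obtain
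\begin{equation}\label{eq:loss}
L(\theta,\pi)=\Gamma(\delta)\,\E\big[K_\theta(w,\xi)\big].
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:suff}]
Let $e=u_\theta-u_{\theta_0}$. Under $\pi_\nu$ and conditional on $h$, we have $w=1$ and $\xi\sim\nu$. Let $\xi\in D$ be supported on the block $B$, and let $x=h+\rho\xi$. By \eqref{eq:numbers},
\[
u_\theta(b_B,x)\ge-100\rho,\qquad u_\theta(z,x)\le-100\rho,\qquad u_\theta(o,x)\le-1+101\rho<-100\rho .
\]
So some default or test action is a best reply at $x$.

Let group $0$ consist of the defaults, and group $j\ge1$ of $a_j^-$ and $a_j^+$. The first group containing a best reply \emph{wins} at $\xi$. Select a best reply from the winning group; in group $j\ge1$, select $a_j^+$ only if it is strictly better than $a_j^-$. Define the \emph{reward} at $\xi$ to be $0$, $f_j\cdot\xi$ or $(f_j+g_j)\cdot\xi$, according to whether the selected action is a default, $a_j^-$ or $a_j^+$. Ties are broken in the sender's favor, so \eqref{eq:K} and \eqref{eq:loss} give
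\[
L(\theta,\pi_\nu)\le\Gamma(\delta)\big(1-\lambda\,\E[\text{reward}]\big).
\]

Define the \emph{levels} of the groups by
\[
H_0=\max_B e(b_B,h)/\rho,\qquad H_j=-100+\max\{e(a_j^-,h),e(a_j^+,h)\}/\rho ,
\]
and put $\beta_0=0$. The largest value of $u_\theta(\cdot,x)/\rho$ in group $j$ is within $5$ of $H_j+\beta_j\cdot\xi$. Hence, if group $l$ wins at $\xi$, then
\begin{equation}\label{eq:win}
H_l+\beta_l\cdot\xi\ge H_j+\beta_j\cdot\xi-10\qquad\text{for all }j .
\end{equation}
Let $k$ be a group of maximal level. It does not depend on $\nu$. Call group $i$ \emph{high} if $H_i\ge H_k-10$. Since $21>10+10$, inequality \eqref{eq:win} has two consequences:
\begin{enumerate}
\item[(a)] If a group $i\ge1$ is high, then it wins at $c_i$.
\item[(b)] If group $0$ is high, then each $c_i$ is won by group $i$ or by group $0$.
\end{enumerate}

\emph{Case 1: some group $l\ne k$ wins at some $\xi\in D$.} The $f$-part of the reward at $c_i$ is $8J(J-1)$ if group $i$ wins there, $0$ if group $0$ wins, and $-8J$ otherwise. We claim that its sum over the checkpoints is at least $8J$.

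Suppose that $k=0$. By (b), every term is nonnegative. Moreover, $l$ wins at $c_l$. This is clear if $\xi=c_l$. Otherwise $\beta_l\cdot\xi\le0$, so $l$ is high by \eqref{eq:win}, and (a) applies. The sum is thus at least $8J(J-1)\ge8J$.

Suppose that $k\ge1$. By (a), $k$ wins at $c_k$, so $\xi\ne c_k$. The term for $c_k$ is $8J(J-1)$, and each of the other $J-1$ terms is at least $-8J$. So it suffices to find $i\ne k$ such that $c_i$ is won by $i$ or $0$. If $\xi$ is such a checkpoint, we are done. Otherwise, either $\xi$ gives no weight to the checkpoints, or $\xi=c_i$ with $i\neq k$ and $l\notin\{0,i\}$. In both cases $\beta_l\cdot\xi=\beta_k\cdot\xi$, so $l$ is high. Then (a) or (b) provides the required checkpoint. This proves the claim.

The $f$-part vanishes off the checkpoints, and the $g$-part is at least $-4$. Since $\nu$ is balanced, $\E[\text{reward}]\ge8J/(2J)-4=0$. So the proposition holds with any $j$.

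\emph{Case 2: group $k$ wins throughout $D$.} If $k=0$, the reward is zero, and again any $j$ will do. Let $k\ge1$. Since $\nu$ is balanced, $\int f_k\cdot\xi\,d\nu=0$. The action $a_k^+$ is selected exactly when
\[
\ell_k\cdot\xi+e(a_k^+,\xi)-e(a_k^-,\xi)>t:=\big(e(a_k^-,h)-e(a_k^+,h)\big)/\rho .
\]
The left side is within $2\delta$ of $\ell_k\cdot\xi$. On a block with $\sigma_k=1$, we have $g_k\cdot\xi\ge0$, and $a_k^+$ is selected whenever $(\ell_k-2\delta\sigma_k)\cdot\xi>t$. On a block with $\sigma_k=-1$, we have $g_k\cdot\xi\le0$, and $a_k^+$ is selected only if this inequality holds. Hence
$\E[\text{reward}]\ge\score_k^{2\delta}(\nu,t)\ge-\dfc^{2\delta}_k(\nu)$, and the proposition holds with $j=k$.
\end{proof}

\subsection{Necessary Condition Proofs}\label{app:nec}

Let $d(\xi)=\min_B\xi(S\setminus B)$, the minimum being over blocks. This function is continuous and vanishes exactly on $D$. All probabilities below are conditional on state $h$.

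\begin{lemma}\label{lem:limit}
In $G(T)$, let $\delta_m\in(0,1/4]$ converge to $\delta_*\ge0$. Let $\pi_m$ be policies under which $w\to1$ and $d(\xi)\to0$ in probability. Suppose that
\[
\limsup_m\,L(\theta_m,\pi_m)/\Gamma(\delta_m)\le1
\]
for every sequence $\theta_m\in\Ball_{\delta_m}$ with $W^*(\theta_m)=1$. Then $T$ has a $2\delta_*$-solution.
\end{lemma}

\begin{proof}
Along a subsequence, the law of $\xi$ converges weakly to a distribution $\nu$, which is supported on $D$. Fix a test $j$ and $t\in[-6,6]$. For $\delta=\delta_m$ and the corresponding $\rho$, define $\theta_m$ by adding to $u_{\theta_0}$ the perturbation
\[
e(a_j^+,h)=50\rho,\qquad e(a_j^-,h)=(50+t)\rho,\qquad e(a_j^\pm,\omega)=\mp\delta\sigma_j(\omega)\quad(\omega\in S),
\]
with $e=-\delta$ for all other actions. By \eqref{eq:numbers}, $\theta_m\in\Ball_{\delta}$. At the belief $h$, this type chooses $a_j^-$ or $a_j^+$, so $W^*(\theta_m)=1$.

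Consider the vector $h+w\rho\xi$ with $w\le1.1$. Every action other than $a_j^\pm$ has utility at most $-\delta\le-99\rho$ there. The utility of $a_j^+$ is at least $50\rho-126w\rho>-99\rho$. So the best replies are among $a_j^\pm$. The advantage of $a_j^+$ over $a_j^-$ is $\rho Z$, where
\[
Z=w(\ell_j-2\delta\sigma_j)\cdot\xi-t .
\]
By \eqref{eq:K} and $K_{\theta_m}\ge0$,
\[
K_{\theta_m}(w,\xi)\ge\one[w\le1.1,\ Z\ne0]\cdot w\Big(1-\lambda f_j\cdot\xi-\lambda(g_j\cdot\xi)\one[Z>0]\Big).
\]
The right side is a bounded function of $(\delta,w,\xi)$. It is continuous at $(\delta_*,1,\xi)$ unless $(\ell_j-2\delta_*\sigma_j)\cdot\xi=t$. For all but countably many $t$, this exception is $\nu$-null. For such $t$, weak convergence, \eqref{eq:loss} and the hypothesis give
\begin{equation}\label{eq:limit}
\int f_j\cdot\xi\,d\nu+\score_j^{2\delta_*}(\nu,t)\ge0 .
\end{equation}

Since $|(\ell_j-2\delta_*\sigma_j)\cdot\xi|<5$, we may take $t=6$, where the score is zero. Thus $\int f_j\cdot\xi\,d\nu\ge0$ for every $j$. As $\sum_jf_j=0$, all these integrals vanish. By \eqref{eq:limit}, each score is nonnegative on a dense subset of $[-6,6]$. It is right-continuous in $t$, and constant on each of $(-\infty,-5]$ and $[5,\infty)$. So it is nonnegative for all $t$.
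\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:nec}]
Call $(w,\xi)$ \emph{covered} if $w\ge1+d(\xi)/200$. At $h+w\rho\xi$, the benchmark utility is $-w\rho\,d(\xi)$ for the best default, at most $-75w\rho$ for each test action, and $-200w\rho$ for $z$. So a default or test action can be a best reply of $\theta^z$ only if $w\rho(200-d(\xi))\ge2\delta(1+w\rho)$. By \eqref{eq:numbers}, this says
\[
w\Big(1-\frac{d(\xi)}{200}\Big)\ge\frac{1+w\rho}{1+\rho}.
\]
This inequality forces $w\ge1$. Its right side is then at least $1$, so $(w,\xi)$ is covered. Also, when $w>0$, both $\theta^z$ and $\theta_0$ strictly prefer the defaults to the test actions. By \eqref{eq:K},
\begin{equation}\label{eq:cover}
\begin{aligned}
K_{\theta^z}&\ge2/\rho>2&&\text{at uncovered pairs},\\
\min\{K_{\theta^z},K_{\theta_0}\}&\ge\min\{w,2\}\ge1&&\text{at covered pairs}.
\end{aligned}
\end{equation}

(i) By \eqref{eq:loss} and \eqref{eq:cover}, $L(\theta^z,\pi)\ge\Gamma(\delta)$ for every $\pi$.

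(ii) A max-min policy has $\E[K_{\theta^z}]\le1$. By \eqref{eq:cover}, almost surely $(w,\xi)$ is covered and $w=1$, and hence $d(\xi)=0$. Apply Lemma~\ref{lem:limit} to constant sequences.

(iii) Suppose that the lower limit is some $\kappa\le1$. Choose $\delta_m\downarrow0$ attaining it, and regret-minimizing policies $\pi_m$. Deficits are at most $4$, so Proposition~\ref{prop:suff} gives $C\le(1+4\lambda)\Gamma$. Therefore
\[
L(\theta^z,\pi_m)\le\Reg(\delta_m)+C(\delta_m)=O(\Gamma(\delta_m)).
\]
By \eqref{eq:loss} and \eqref{eq:cover}, the probability of an uncovered pair is $O(\delta_m)$, which tends to zero. Next, $L(\theta_0,\pi_m)\le\Reg(\delta_m)$, so
\[
\limsup_m\ \E\big[\min\{w,2\}\,\one[(w,\xi)\text{ is covered}]\big]\le\kappa\le1 .
\]
Covered pairs have $w\ge1+d(\xi)/200$, and their probability tends to one. It follows that $\kappa=1$, and that $w\to1$ and $d(\xi)\to0$ in probability. Finally, loss equals regret for every type with $W^*(\theta)=1$. So Lemma~\ref{lem:limit} applies with $\delta_*=0$.
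\end{proof}

\end{document}
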